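\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\su}{\mathbf u}
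\newcommand{\sv}{\mathbf v}
\newcommand{\zero}{\mathbf 0}

\title{\bf Near-Optimal Deterministic\\ Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle calls a deterministic algorithm needs to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\reals^d$. Jordan, Kornowski, Lin, Shamir and Zampetakis proved a lower bound of $\Omega(d)$. Recent work placed the answer between roughly $(L/2\epsilon)^{d/2}$ and $(4L/\epsilon)^{d}$ for small $\epsilon$. It left open the exponent, the base, and the dimension dependence for $L/3\le\epsilon\le L/\sqrt2$.

We show that at fixed accuracy the complexity grows like $(\sqrt{L/\epsilon}+O(1))^d$. The upper bound comes from a new algorithm that uses only function values and makes about the square root of the number of queries of exhaustive search over directions. The lower bound is $(L^2/\epsilon^2-1)^{(d-1)/4}$, which is exponential for every $\epsilon<L/\sqrt2$. This range cannot be extended: at $\epsilon=L/\sqrt2$ we show that the complexity is between $\Omega(d)$ and $O(d^2)$, and for larger $\epsilon$ it is known to be dimension-free.
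\end{abstract}

\section{Introduction}

Let $f:\reals^d\to\reals$ be an $L$-Lipschitz function, possibly neither smooth nor convex, that is accessed through its values and subgradients. A standard goal in this setting is a $(\delta,\epsilon)$-Goldstein stationary point \citep{Goldstein77}: a point such that some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$. Randomized algorithms find one in $\widetilde O(\Delta L^2\delta^{-1}\epsilon^{-3})$ oracle calls in any dimension, where $\Delta$ bounds the initial suboptimality \citep{Zhang20,Davis22,Tian22}.

\citet{Jordan23} proved that a deterministic algorithm needs more than $d-2$ calls when $\delta<\Delta/L$ and $\epsilon<L/252$, and asked whether polynomially many calls suffice. \citet{Kornowski26a} and \citet{Ding26a} independently showed that they do not. Kornowski's lower bound is $(L/32\epsilon)^{d/2}$, for $\epsilon<L/32$ and $d\ge\lceil2\log_2(L/8\epsilon)\rceil$. Ding and Yuan proved lower and upper bounds of
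\begin{equation}\label{eq:prior}
\Big(\frac{L-\epsilon}{2\epsilon}\Big)^{(d-2)/2}\quad(\text{for }\epsilon<L/3)
\qquad\text{and}\qquad
1+\Big(1+\frac{2\Delta}{\delta\epsilon}\Big)\Big(1+\frac{4L}{\epsilon}\Big)^{d},
\end{equation}
and gave a dimension-free algorithm for $\epsilon>L/\sqrt2$. They note that their results determine neither the base of the exponential nor the dimension dependence for $L/3\le\epsilon\le L/\sqrt2$.

The two bounds in \eqref{eq:prior} are more than a square apart, and there is a simple reason. There are roughly $(L/\epsilon)^d$ essentially different directions of descent. The upper bound spends a query on each of them, while the lower bounds must allow every \emph{pair} of queries to rule one out. We therefore ask:
\begin{quote}
\centering\itshape
Can a deterministic algorithm beat exhaustive search, and at which accuracies is an exponential cost unavoidable?
\end{quote}

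\subsection{Our Contributions}

We answer both questions. Throughout, we write
\[
\kappa:=\sqrt{L^2/\epsilon^2-1},
\]
so that $\kappa>1$ exactly when $\epsilon<L/\sqrt2$. As in earlier work, the lower bounds assume $\delta<\Delta/L$.

\begin{enumerate}
\item \textbf{Exponential lower bound for all $\epsilon<L/\sqrt2$ (Theorem~\ref{thm:lower}).} Every deterministic algorithm needs more than $\kappa^{(d-1)/2}$ calls. This improves each of the three lower bounds above in both its size and its range.

\item \textbf{Quadratic speedup over exhaustive search (Theorem~\ref{thm:upper}).} We give a deterministic algorithm that uses $(\sqrt{L/\epsilon}+10)^d$ function values, up to a factor polynomial in $d$, $\log(L/\epsilon)$ and $\Delta/(\delta\epsilon)$. Since $\sqrt\kappa\ge\sqrt{L/\epsilon}-1$, the base of the exponential is determined up to an additive absolute constant (Corollary~\ref{cor:main}). This is our main technical result.

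\item \textbf{Polynomial complexity at the threshold (Theorems~\ref{thm:critical} and~\ref{thm:cover}).} At $\epsilon=L/\sqrt2$, with the other parameters fixed, the complexity is at least $d$ and at most $O(d^2)$. Together with the algorithm of Ding and Yuan for larger $\epsilon$, this classifies every accuracy as exponential, polynomial or dimension-free.
\end{enumerate}

\paragraph{Related work.}
Our lower bounds build directly on earlier ones. The resisting oracle is that of \citet{Jordan23}. The union bound over differences of queries appears in both \citet{Kornowski26a} and \citet{Ding26a}, and the interpolation through the support function of a cap is Kornowski's. We add a sharper choice of the hidden direction, and the nonconstant oracle answers needed at the threshold. Our algorithms share their outer descent loop with \citet{Goldstein77} and \citet{Ding26a}; the new part is the search for a descent step. Appendix~\ref{sec:related} gives further background.

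\section{Preliminaries and Technical Background}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm, $\e_1,\dots,\e_d$ for the standard basis and $\sph$ for the unit sphere. The closed ball of radius $\rho$ around $\x$ is $B_\rho(\x)$, and $B_\rho:=B_\rho(\zero)$. Sums and dilates of sets are taken elementwise, $|A|$ is cardinality, and $\vol$ is Lebesgue measure. A $\rho$-net of $\sph$ is a subset that comes within distance $\rho$ of every point of $\sph$. By the usual volume argument there is one of size at most $(1+2/\rho)^d$. Unless we say that some parameters are fixed, $O(\cdot)$ hides only absolute constants.

\paragraph{Nonsmooth analysis.}
For a Lipschitz function $f$, the Clarke subdifferential $\partial f(\x)$ is the convex hull of all limits of gradients $\nabla f(\x_n)$ with $\x_n\to\x$. The Goldstein subdifferential is
\[
\partial_\delta f(\x):=\conv\Big(\bigcup_{\y\in B_\delta(\x)}\partial f(\y)\Big).
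\]
It is compact and convex, and lies in $B_L$ if $f$ is $L$-Lipschitz. We call $\x$ \emph{$(\delta,\epsilon)$-stationary} if $\partial_\delta f(\x)$ contains a vector of norm at most $\epsilon$. We will use Lebourg's mean value theorem \citep[Theorem~2.3.7]{Clarke90}: $f(\y)-f(\z)=\g^\top(\y-\z)$ for some $\g\in\partial f(\w)$ with $\w$ on the segment $[\z,\y]$.

\paragraph{Algorithms and complexity.}
Fix $d\ge2$, $L,\Delta,\delta>0$, $\epsilon\in(0,L)$ and $\x_0\in\reals^d$. Let $\FF$ be the class of $L$-Lipschitz functions $f:\reals^d\to\reals$ with $f(\x_0)-\inf f\le\Delta$. A deterministic algorithm knows these parameters and queries points $\x_0,\x_1,\dots$, each a function of the previous answers. It outputs a point it has queried, a convention that costs at most one call. Only oracle calls are counted \citep{NY83}.

A first-order oracle returns $f(\x)$ and an element of $\partial f(\x)$. We let $\TT_d$ be the least worst-case number of calls with which a deterministic first-order algorithm outputs a $(\delta,\epsilon)$-stationary point of every $f\in\FF$. Our lower bounds also hold for every \emph{local} oracle, meaning one that gives the same answer at $\x$ for any two functions that agree near $\x$.

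\section{Lower bounds for deterministic algorithms}

\subsection{Exponential lower bound below the threshold}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\delta<\Delta/L$ and $\epsilon<L/\sqrt2$, and let $T$ be a positive integer with
\[
T\le\kappa^{(d-1)/2}=\Big(\frac{L^2}{\epsilon^2}-1\Big)^{(d-1)/4}.
\]
For every deterministic algorithm with a local oracle there is $f\in\FF$ such that none of the first $T$ queries is a $(\delta,\epsilon)$-stationary point of $f$.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}, and we sketch it for $L=1$. The oracle always reports the value $0$ and the gradient $\e_1$. We then seek a function with these answers whose gradients all have inner product larger than $\epsilon$ with one unit vector $\su$. The reported gradient confines $\su$ to a spherical cap around $\e_1$ whose base has radius $\sqrt{1-\epsilon^2}$. Each ordered pair of queries, having equal values, excludes a cap whose base has radius $\epsilon$. The ratio of the two areas is at least $\kappa^{d-1}$, so some $\su$ remains as long as $T(T-1)<\kappa^{d-1}$.

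\subsection{Linear lower bound at the threshold}

At $\epsilon=L/\sqrt2$ the two caps have the same size, and this argument gives nothing. A dependence on the dimension persists nonetheless.

\begin{theorem}\label{thm:critical}
Let $d\ge2$, $\delta<\Delta/L$ and $\epsilon=L/\sqrt2$. The conclusion of Theorem~\ref{thm:lower} holds for every $T\le d-1$.
\end{theorem}

Here the reported values increase slightly with the first coordinate. The answers can then be explained by two unit gradients at an angle strictly below $\pi/2$, and the segment between them stays outside $B_{1/\sqrt2}$. See Section~\ref{sec:pf-critical}.

\section{Deterministic algorithms}

\subsection{Beating exhaustive search}

\begin{theorem}\label{thm:upper}
For all $d\ge2$, $L,\Delta,\delta>0$ and $\epsilon\in(0,L)$, there is a deterministic algorithm that outputs a $(\delta,\epsilon)$-stationary point of every $f\in\FF$ using
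\[
O\bigg(\Big(1+\frac{d\Delta}{\delta\epsilon}\Big)\,d^2\log^2\Big(\frac{2L}{\epsilon}\Big)\Big(\sqrt{L/\epsilon}+10\Big)^{d}\bigg)
\]
function values and no subgradients.
\end{theorem}

We describe the algorithm for $L=1$; in general one divides $f$, $\Delta$ and $\epsilon$ by $L$. Starting from $\x_0$, it repeatedly calls \textsc{Descent-Search} (Algorithm~\ref{alg:search}). This subroutine either moves to a point with a smaller value or certifies that the current point $\x$ is stationary. It works with the $1$-Lipschitz function
\begin{equation}\label{eq:F}
F(\z):=\tfrac2\delta\big(f(\x+\tfrac\delta2\z)-f(\x)\big)
\end{equation}
and the parameters
\begin{equation}\label{eq:params}
r:=\frac{\sqrt{1-1/d}}{\epsilon^{-1/2}+7}<\frac18,\qquad k:=\lceil d\ln(1/r)\rceil,\qquad \tau:=\frac{r^d}{30k}.
\end{equation}

If $\x$ is not stationary, there is one direction along which $F$ decreases at rate $\epsilon$ from \emph{every} nearby point. We keep a set $U$ of candidates for this direction. Suppose that we also know a set $D$ of \emph{anchors}, points $\p$ for which $F(r\p)$ is at most about $0$. A single query $\y$ that shows no descent then refutes all candidates within about $\epsilon$ of $\y-r\p$, for all $\p\in D$ at once. Since $r\approx\sqrt\epsilon$, there is room for about $r^{-d}$ points $r\p$ at mutual distance $\epsilon$, so one query can do the work of $r^{-d}$. This is the trade-off of the baby-step giant-step method \citep{Shanks71}.

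The obstacle is that anchors cannot be placed at will, because $F$ may increase in almost every direction. We look for them only at points where a large value would itself refute many candidates. Given the current sets $U$ and $D$, put $G:=D+B_r$ and define
\begin{equation}\label{eq:sets}
\Gamma(\p):=\{\su\in U:\ \p\in\su+rU+B_{8r^2}\},\qquad
\Lambda(\y):=\{\su\in U:\ \y\in\su+rG\}.
\end{equation}
These are the candidates refuted by a large value of $F(r\p)$ and of $F(\y)$, respectively. We call $\p$ \emph{fresh} if $\vol(B_r(\p)\cap G)\le\frac12\vol(B_r)$.

\begin{algorithm}[t]
\caption{\textsc{Descent-Search}$(\x)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Let $U$ be an $r^3$-net of $\sph$ of size at most $(1+2/r^3)^d$, and set $D\leftarrow\emptyset$.
\FOR{each $\bc$ in a $2r$-net of $\sph$ of size at most $(1+1/r)^d$}
\STATE If $F(r^2\bc)>2r^3$, set $U\leftarrow U\setminus B_{2r}(\bc)$.
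\ENDFOR
\WHILE{$U\ne\emptyset$}
\IF{there is a fresh $\p\in\reals^d$ with $|\Gamma(\p)|\ge\tau|U|$}
\STATE If $F(r\p)\le12r^3$, add $\p$ to $D$. Otherwise set $U\leftarrow U\setminus\Gamma(\p)$.
\ELSE
\STATE Choose $\y\in\reals^d$ with $|\Lambda(\y)|\ge\tau|U|$.
\STATE If $F(\y)\le-\epsilon/d$, \textbf{return} $\x+\frac\delta2\y$. Otherwise set $U\leftarrow U\setminus\Lambda(\y)$.
\ENDIF
\ENDWHILE
\STATE \textbf{return} ``$\x$ is stationary''.
\end{algorithmic}
\end{algorithm}

The core of the analysis is the following geometric fact. It says that a useful query exists whatever shape the earlier answers have given to $U$.

\begin{lemma}\label{lem:key}
For every finite nonempty $U\subset\sph$ and every finite $D\subset\reals^d$, at least one of the following holds:
\begin{enumerate}
\item[(a)] there is a fresh $\p\in\reals^d$ with $|\Gamma(\p)|\ge\tau|U|$;
\item[(b)] there is $\y\in\reals^d$ with $|\Lambda(\y)|\ge\tau|U|$.
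\end{enumerate}
\end{lemma}

The points $\p$ and $\y$ are chosen by a fixed rule from $U$ and $D$, without oracle calls. Algorithm~\ref{alg:search} is thus a finite binary decision tree that depends only on $d$ and $\epsilon$. We make no claim about the time needed to construct this tree. The lemma and the theorem are proved in Sections~\ref{sec:pf-key} and~\ref{sec:pf-upper}.

\subsection{Near the threshold}

When $\epsilon$ is comparable to $L$, it is better to use one subgradient to confine the descent direction to a ball, and to search that ball exhaustively. The next theorem is proved in Section~\ref{sec:pf-cover}.

\begin{theorem}\label{thm:cover}
If $\epsilon<L/\sqrt2$, then $\TT_d=O\big((1+\frac{d\Delta}{\delta\epsilon})\,d^{5/2}\kappa^d\big)$. If $\epsilon=L/\sqrt2$, then $\TT_d=O\big(d+\frac{d^2\Delta}{\delta L}\big)$.
\end{theorem}

Combining the four theorems gives the following picture.

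\begin{corollary}\label{cor:main}
Fix $L,\Delta,\delta,\epsilon$ with $\delta<\Delta/L$. If $\epsilon<L/\sqrt2$, then
\[
\max\Big\{1,\sqrt{L/\epsilon}-1\Big\}<\sqrt\kappa\ \le\ \liminf_{d\to\infty}\TT_d^{1/d}\ \le\ \limsup_{d\to\infty}\TT_d^{1/d}\ \le\ \min\Big\{\kappa,\sqrt{L/\epsilon}+10\Big\}.
\]
If $\epsilon=L/\sqrt2$, then $d\le\TT_d\le O(d^2)$.
\end{corollary}

In the remaining case $\epsilon>L/\sqrt2$, the quantity $\TT_d$ is bounded independently of $d$ \citep[Proposition~5.3]{Ding26a}.

\section{Proofs}

Dividing $f$, $\Delta$ and $\epsilon$ by $L$, we assume throughout this section that $L=1$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We start with the interpolation of \citet[Lemma~4.3]{Kornowski26a}, extended to nonconstant values.

\begin{lemma}\label{lem:interp}
Let $Q\subset\reals^d$ be a finite set containing $\x_0$, and let $\phi:Q\to\reals$ satisfy $\phi(\x_0)=0$ and $|\phi|<\Delta-\delta$. Let $s\in(\epsilon,1)$ and $\su\in\sph$ satisfy $\e_1^\top\su\ge s$, and put
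\[
K:=\{\g\in B_1:\ \g^\top\su\ge s\}.
\]
Suppose that for all distinct $\q,\q'\in Q$, some interior point $\g$ of $K$ satisfies $\g^\top(\q-\q')=\phi(\q)-\phi(\q')$. Then there is $f\in\FF$ that equals $\x\mapsto\phi(\q)+\e_1^\top(\x-\q)$ near each $\q\in Q$, and has no $(\delta,\epsilon)$-stationary point in $Q$.
\end{lemma}

\begin{proof}
The support function $\sigma(\z):=\max_{\g\in K}\g^\top\z$ is subadditive and $1$-Lipschitz. It satisfies $\sigma(\z)\ge\e_1^\top\z$, since $\e_1\in K$. A nonzero linear function is not maximized at an interior point, so there is $\rho>0$ with
\[
\sigma(\q-\q')\ge\phi(\q)-\phi(\q')+4\rho\qquad\text{for all distinct }\q,\q'\in Q.
\]
Define
\[
h(\x):=\min_{\q'\in Q,\ \z\in B_\rho}\big\{\phi(\q')+\e_1^\top\z+\sigma(\x-\q'-\z)\big\}.
\]
Subadditivity gives $h(\x+\w)-h(\x)\le\sigma(\w)$ for all $\x,\w$. Hence $h$ is $1$-Lipschitz. Moreover, wherever $h$ is differentiable we have $\nabla h(\x)^\top\w\le\sigma(\w)$ for all $\w$, that is, $\nabla h(\x)\in K$. As $K$ is closed and convex, $\partial_\delta h(\x)\subseteq K$ for all $\x$.

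Let $\x=\q+\w$ with $\q\in Q$ and $\w\in B_\rho$. In the minimum, the terms with $\q'=\q$ are at least $\phi(\q)+\e_1^\top\w$, with equality at $\z=\w$. The other terms are at least
\[
\phi(\q')-\rho+\sigma(\q-\q')-2\rho\ge\phi(\q)+\rho\ge\phi(\q)+\e_1^\top\w.
\]
So $h$ has the required affine form on $B_\rho(\q)$.

Finally, let $f:=\max\{h,-\Delta\}$. Then $f\in\FF$, because $f(\x_0)=0$. On $B_\delta(\q)$ we have $h\ge\phi(\q)-\delta>-\Delta$, so $f=h$ on a neighborhood of that ball. Therefore $\partial_\delta f(\q)\subseteq K$, and every element of $K$ has norm at least $s>\epsilon$.
\end{proof}

To prove the theorem, answer each query $\q$ as if the function were $\x\mapsto\e_1^\top(\x-\q)$. This determines the set $Q$ of the first $T$ queries. It suffices to verify the hypotheses of Lemma~\ref{lem:interp} with $\phi=0$: by locality and induction, the algorithm makes the same queries on the resulting function $f$.

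Since $T(T-1)<\kappa^{d-1}$, by continuity there is $s\in(\epsilon,1/\sqrt2)$ such that
\[
T(T-1)<(\bar s/s)^{d-1},\qquad\text{where }\bar s:=\sqrt{1-s^2}>s.
\]
For $\w\in\sph$ and $t\in(0,1)$, the cap $\{\su\in\sph:\su^\top\w\ge\sqrt{1-t^2}\}$ is a graph over a $(d-1)$-dimensional ball of radius $t$. Its area is
\[
\alpha(t)=t^{d-1}\int_{\{\z\in\reals^{d-1}:\norm\z\le1\}}\frac{d\z}{\sqrt{1-t^2\norm\z^2}}.
\]
The integral increases with $t$, so $\alpha(\bar s)\ge(\bar s/s)^{d-1}\alpha(s)>T(T-1)\,\alpha(s)$.

Let $W$ be the set of normalized differences of distinct points of $Q$. Then $W=-W$ and $|W|\le T(T-1)$. The cap $\{\su:\e_1^\top\su\ge s\}$ has area $\alpha(\bar s)$, and each cap $\{\su:\su^\top\w\ge\bar s\}$ with $\w\in W$ has area $\alpha(s)$. Hence some $\su\in\sph$ satisfies
\[
\e_1^\top\su\ge s\qquad\text{and}\qquad|\su^\top\w|<\bar s\quad\text{for all }\w\in W.
\]
For $\w\in W$, the vector $\sv:=\su-(\su^\top\w)\w$ is orthogonal to $\w$ and satisfies $\su^\top\sv/\norm\sv=\norm\sv>s$. For $\lambda<1$ close enough to $1$, the vector $\lambda\sv/\norm\sv$ is therefore an interior point of $K$ orthogonal to $\w$. This is the hypothesis of Lemma~\ref{lem:interp}. \qed

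\subsection{Proof of Theorem~\ref{thm:critical}}\label{sec:pf-critical}

Let $\eta:=\min\{\frac12,\Delta-\delta\}$ and $\phi(\q):=\eta\tanh(\e_1^\top(\q-\x_0))$. Answer each query $\q$ as if the function were $\x\mapsto\phi(\q)+\e_1^\top(\x-\q)$, and let $Q$ be the set of the first $T$ queries. Again it suffices to verify the hypotheses of Lemma~\ref{lem:interp}. Clearly $\phi(\x_0)=0$ and $|\phi|<\Delta-\delta$.

The differences of points of $Q$, together with $\e_1$, span a space of dimension at most $T<d$. Let $\sv$ be a unit vector orthogonal to this space. By the mean value theorem and the finiteness of $Q$, there is $\gamma\in(0,\frac12)$ such that every pair $\q,\q'\in Q$ satisfies
\[
\phi(\q)-\phi(\q')=\mu\,\e_1^\top(\q-\q')\qquad\text{for some }\mu\in(\gamma,\tfrac12].
\]
Put $\g':=\gamma\e_1+\sqrt{1-\gamma^2}\,\sv$ and $\su:=(\e_1+\g')/\norm{\e_1+\g'}$. Then $\su^\top\e_1=\su^\top\g'=\sqrt{(1+\gamma)/2}$. Choose $s$ strictly between $\epsilon=1/\sqrt2$ and this number. The open segment between the unit vectors $\e_1$ and $\g'$ lies in the interior of $K$. It contains a point $\g$ with first coordinate $\mu$, and since $\sv\perp\q-\q'$, this point satisfies $\g^\top(\q-\q')=\phi(\q)-\phi(\q')$. \qed

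\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:pf-key}

We will construct a compact set $P\subset\reals^d$ of positive volume with two properties:
\begin{enumerate}
\item[(P1)] every $\p\in P$ satisfies $|\Gamma(\p)|\ge\tau|U|$;
\item[(P2)] for every $\w\in P+B_r$, at least $|U|/(6k)$ elements $\su\in U$ satisfy $\su+r\w\in P$.
\end{enumerate}
The set is built in Steps 1--3, and Step 4 deduces the lemma from it.

\paragraph{Step 1: an extremal subset of $U$.}
For $S\subseteq U$ let $V(S):=\vol(S+B_{2r})$. Choose a nonempty $A\subseteq U$ that minimizes $V(A)/|A|^k$. (Passing to a subset that minimizes a growth ratio is a device borrowed from \citealp{Petridis12}.) Comparing $A$ with $U$ gives
\[
\Big(\frac{|U|}{|A|}\Big)^k\le\frac{V(U)}{V(A)}\le\Big(\frac{1+2r}{2r}\Big)^d\le r^{-d}\le e^k,
\]
so $|A|\ge|U|/3$. Comparing $A$ with its own subsets gives
\begin{equation}\label{eq:extremal}
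V(S)\ge(|S|/|A|)^k\,V(A)\qquad\text{for all }S\subseteq A.
\end{equation}
Let $E:=A+B_{2r}$. Since $rE\subseteq B_{r(1+2r)}\subseteq B_{2r}$, we have $\su+rE\subseteq E$ for all $\su\in A$.

\paragraph{Step 2: popular points.}
Let $m(\y):=|\{\su\in A:\y\in\su+rE\}|$, and call $\y$ \emph{popular} if $m(\y)\ge r^d|A|/(10k)$. For $\z\in E$, let $b(\z)$ be the number of $\su\in A$ for which $\su+r\z$ is not popular. Substituting $\y=\su+r\z\in E$ for each $\su\in A$, we obtain
\[
\int_Eb(\z)\,d\z=r^{-d}\int_{\{\y\in E\,:\,\y\text{ not popular}\}}m(\y)\,d\y\le\frac{|A|}{10k}\,V(A).
\]
By Markov's inequality, the set $Z:=\{\z\in E:b(\z)>|A|/(2k)\}$ has volume at most $V(A)/5$.

Let $S:=\{\ba\in A:B_{2r}(\ba)\subseteq Z\}$. Then $V(S)\le V(A)/5$. By \eqref{eq:extremal} and $k\ge2$,
\[
(|S|/|A|)^k\le\tfrac15<(1-1/k)^k.
\]
Hence $A':=A\setminus S$ has at least $|A|/k$ elements. For each $\ba\in A'$, fix a point $\z_\ba\in B_{2r}(\ba)\setminus Z$, which lies in $E$, and put
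\[
N_\ba:=\{\su\in A':\ \su+r\z_\ba\text{ is popular}\}.
\]
Then
\begin{equation}\label{eq:Na}
|N_\ba|\ge|A'|-b(\z_\ba)\ge\frac{|A|}{2k}\ge\frac{|U|}{6k}.
\end{equation}

\paragraph{Step 3: the set $P$.}
Define the nonempty finite union of balls
\[
P:=\bigcup_{\ba\in A'}\ \bigcup_{\su\in N_\ba}B_{6r^2}(\su+r\z_\ba).
\]
To prove (P1), let $\p\in P$, and let $\y$ be a popular point within distance $6r^2$ of $\p$. Every $\su$ counted by $m(\y)$ satisfies $\p\in\su+rE+B_{6r^2}\subseteq\su+rU+B_{8r^2}$. Thus $|\Gamma(\p)|\ge m(\y)\ge r^d|U|/(30k)=\tau|U|$.

To prove (P2), let $\w\in P+B_r$. Since each $N_\ba$ is a subset of $A'$, the centers of the balls forming $P$ lie in $A'+rE\subseteq A'+B_{2r}$. So there is $\ba\in A'$ with $\norm{\w-\ba}\le3r+6r^2$, and hence
\[
\norm{\w-\z_\ba}\le5r+6r^2\le6r.
\]
For every $\su\in N_\ba$ we get $\su+r\w\in B_{6r^2}(\su+r\z_\ba)\subseteq P$. Now (P2) follows from \eqref{eq:Na}.

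\paragraph{Step 4: averaging over $P$.}
Suppose that (a) fails. By (P1), no point of $P$ is fresh. Let $G':=G\cap(P+B_r)$. Fubini's theorem gives
\[
\tfrac12\vol(B_r)\vol(P)\le\int_P\vol(B_r(\p)\cap G)\,d\p=\int_{G'}\vol(B_r(\w)\cap P)\,d\w\le\vol(B_r)\vol(G'),
\]
so $\vol(G')\ge\vol(P)/2$. Together with (P2), this yields
\begin{align*}
\int_P|\Lambda(\y)|\,d\y&\ge\sum_{\su\in U}\vol\big(P\cap(\su+rG')\big)\\
&=r^d\int_{G'}|\{\su\in U:\su+r\w\in P\}|\,d\w\ \ge\ \frac{r^d|U|}{12k}\vol(P).
\end{align*}
Some $\y\in P$ therefore has $|\Lambda(\y)|\ge r^d|U|/(12k)\ge\tau|U|$, which is (b). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

We need the descent property of \citet{Goldstein77}, in a form that applies to every segment in the $\delta$-ball.

\begin{lemma}\label{lem:descent}
If $\x$ is not $(\delta,\epsilon)$-stationary, there is $\su^\circ\in\sph$ with $\g^\top\su^\circ\le-\epsilon$ for all $\g\in\partial_\delta f(\x)$. Moreover, whenever $t\ge0$ and $\z,\z+t\su\in B_\delta(\x)$,
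\[
f(\z+t\su)\le f(\z)-t\,(\epsilon-\norm{\su-\su^\circ}).
\]
\end{lemma}

\begin{proof}
Let $\g^\circ$ be the element of least norm in the compact convex set $\partial_\delta f(\x)$. Then $\norm{\g^\circ}>\epsilon$, and $\g^\top\g^\circ\ge\norm{\g^\circ}^2$ for every $\g$ in this set. Take $\su^\circ:=-\g^\circ/\norm{\g^\circ}$. By the mean value theorem, $f(\z+t\su)-f(\z)=t\g^\top\su$ for some $\g\in\partial_\delta f(\x)$. The claim follows from $\norm\g\le1$.
\end{proof}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:search} returns a point $\x'$, then $f(\x')\le f(\x)-\delta\epsilon/(2d)$. If it returns ``$\x$ is stationary'', then $\x$ is $(\delta,\epsilon)$-stationary.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:F}. For the second, write $\beta:=\epsilon^{-1/2}$. By \eqref{eq:params} and the inequality $\beta^2(\beta+20)\le(\beta+7)^3$,
\begin{equation}\label{eq:slack}
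r^2+13r^3\le\Big(1-\frac1d\Big)\frac{\beta+20}{(\beta+7)^3}\le\Big(1-\frac1d\Big)\epsilon.
\end{equation}
Suppose that $\x$ is not stationary. The initial net $U$ contains some $\su^*$ within distance $r^3$ of $\su^\circ$. Lemma~\ref{lem:descent} and \eqref{eq:slack} give
\begin{equation}\label{eq:mono}
F(\z+t\su^*)\le F(\z)-t(\epsilon-r^3)\le F(\z)\qquad\text{for all }\z\in B_1,\ t\in[0,1].
\end{equation}
We show that none of the three tests removes $\su^*$, so $U$ never becomes empty.

\emph{The test at $r^2\bc$.} If $\su^*\in B_{2r}(\bc)$, then $F(r^2\bc)\le F(r^2\su^*)+2r^3\le2r^3$, by \eqref{eq:mono} and $F(\zero)=0$. So $\su^*$ survives the \textbf{for} loop. Furthermore, every survivor is within $2r$ of some $\bc$ with $F(r^2\bc)\le2r^3$. Thus, throughout the \textbf{while} loop,
\begin{equation}\label{eq:low}
F(r^2\ba)\le4r^3\qquad\text{for all }\ba\in U.
\end{equation}

\emph{The test at $r\p$.} If $\su^*\in\Gamma(\p)$, then $r\p$ is within $8r^3$ of $r^2\ba+r\su^*$ for some $\ba\in U$. By \eqref{eq:mono} and \eqref{eq:low}, $F(r\p)\le F(r^2\ba)+8r^3\le12r^3$, and nothing is removed.

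\emph{The test at $\y$.} Every anchor $\p\in D$ satisfies $F(r\p)\le12r^3$. Since $\Gamma(\p)$ was nonempty when $\p$ was added, it also satisfies
\begin{equation}\label{eq:anchor}
\norm\p\le1+r+8r^2\le1+2r,
\end{equation}
so $r\p\in B_1$. If $\su^*\in\Lambda(\y)$, then $\y$ is within $r^2$ of $r\p+\su^*$ for some $\p\in D$. By \eqref{eq:mono} and \eqref{eq:slack},
\[
F(\y)\le12r^3-(\epsilon-r^3)+r^2\le-\epsilon/d.
\]
In this case the algorithm returns a point, and again nothing is removed.
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:search} is well defined and stops after $O\big(k^2(\epsilon^{-1/2}+10)^d\big)$ evaluations of $F$.
\end{lemma}

\begin{proof}
The point $\y$ exists by Lemma~\ref{lem:key}. The \textbf{for} loop makes at most $(1+1/r)^d$ evaluations. Each pass through the \textbf{while} loop makes one evaluation, and then returns, adds an anchor, or removes candidates.

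Adding a fresh anchor increases $\vol(G)$ by at least $\frac12\vol(B_r)$, and $G\subseteq B_{1+3r}$ by \eqref{eq:anchor}. So there are at most $2(1/r+3)^d$ additions.

Each removal multiplies $|U|$ by at most $1-\tau$. Initially $\ln|U|\le d\ln(1+2/r^3)\le4k$. So there are at most $1+4k/\tau=1+120k^2r^{-d}$ removals.

The total is $O(k^2(1/r+3)^d)$, and for $d\ge2$ we have
\[
(1/r+3)^d\le(1-1/d)^{-d/2}(\epsilon^{-1/2}+10)^d\le2(\epsilon^{-1/2}+10)^d.\qedhere
\]
\end{proof}

The full algorithm queries $\x_0$ and calls \textsc{Descent-Search}, moving to the returned point each time, until the current point is declared stationary. The value $f(\x)$ at the current point is always known, so each evaluation of $F$ costs one oracle call. By Lemma~\ref{lem:correct}, the output is correct and the subroutine is called at most $1+2d\Delta/(\delta\epsilon)$ times. Since $k=O(d\log(2/\epsilon))$, Lemma~\ref{lem:count} gives the claimed bound. \qed

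\subsection{Proof of Theorem~\ref{thm:cover}}\label{sec:pf-cover}

Let $\mathcal N$ be a finite set such that the balls of radius $\epsilon(1-\frac1{2d})$ around its points cover $B_{\sqrt{1-\epsilon^2}}$. At the current point $\x$, with the reported subgradient $\g$, query $\x+\delta(\bc-\epsilon\g)$ for all $\bc\in\mathcal N$. If one of these points has value at most $f(\x)-\delta\epsilon/(2d)$, move to it and repeat. Otherwise output $\x$. This takes at most $1+(1+2d\Delta/(\delta\epsilon))|\mathcal N|$ calls.

To see that the output is correct, suppose that $\x$ is not stationary, and take $\su^\circ$ from Lemma~\ref{lem:descent}. Then
\[
\norm{\su^\circ+\epsilon\g}^2=1+2\epsilon\,\g^\top\su^\circ+\epsilon^2\norm\g^2\le1-\epsilon^2.
\]
Hence some $\bc\in\mathcal N$ satisfies $\norm{\bc-\epsilon\g-\su^\circ}\le\epsilon(1-\frac1{2d})$. For this $\bc$,
\[
f(\x+\delta(\bc-\epsilon\g))\le f(\x+\delta\su^\circ)+\delta\epsilon\Big(1-\frac1{2d}\Big)\le f(\x)-\frac{\delta\epsilon}{2d},
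\]
so the algorithm does not stop at $\x$.

It remains to choose $\mathcal N$. \citet{Rogers63} proved that for $d\ge9$ and $R>1$, a ball of radius $R$ in $\reals^d$ can be covered by $O(d^{5/2}R^d)$ unit balls. For $d<9$ the same follows from the volume bound $(1+2R)^d$. We apply this with $R=\kappa/(1-\frac1{2d})$. Since $R^d\le2\kappa^d$, the first claim follows.

If $\epsilon=1/\sqrt2$, the ball to be covered is $B_\epsilon$, and we take the $2d$ points $\pm\epsilon\e_j/\sqrt d$. A vector $\w$ of norm $t\le\epsilon$ has a coordinate of absolute value at least $t/\sqrt d$. Its nearest point $\bc\in\mathcal N$ therefore satisfies
\[
\norm{\w-\bc}^2\le t^2-\frac{2\epsilon t}d+\frac{\epsilon^2}d\le\epsilon^2\Big(1-\frac1d\Big)\le\epsilon^2\Big(1-\frac1{2d}\Big)^2.
\]
The middle inequality holds at $t=0$ and $t=\epsilon$, and in between by convexity. This proves the second claim. \qed

\section{Conclusion}

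For $\delta<\Delta/L$, finding a Goldstein stationary point deterministically takes exponentially many oracle calls precisely when $\epsilon<L/\sqrt2$, and the base of the exponential is $\sqrt{L/\epsilon}+O(1)$. The square root in the lower bounds is therefore inherent in the problem: an algorithm can extract a test of a direction from pairs of queries.

Several finer questions remain. We have not determined the optimal dependence on $\Delta/\delta$, or the degree of the polynomial at $\epsilon=L/\sqrt2$. Our two bounds on the base have ratio tending to $1$ both as $\epsilon/L\to0$ and as $\epsilon/L\to1/\sqrt2$, but they do not coincide in between.
\begin{quote}
\textbf{Open problem:} \textit{Is $\lim_{d\to\infty}\TT_d^{1/d}=(L^2/\epsilon^2-1)^{1/4}$ for every $\epsilon<L/\sqrt2$ and $\delta<\Delta/L$?}
\end{quote}

\begin{thebibliography}{99}

\bibitem[Clarke(1990)]{Clarke90}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

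\bibitem[Cutkosky et~al.(2023)]{Cutkosky23}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem[Davis et~al.(2022)]{Davis22}
D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In \emph{NeurIPS}, 2022.

\bibitem[Ding and Yuan(2026a)]{Ding26a}
Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

\bibitem[Ding and Yuan(2026b)]{Ding26b}
Y.~Ding and Y.~Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.

\bibitem[Goldstein(1977)]{Goldstein77}
A.~Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13:14--22, 1977.

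\bibitem[Jordan et~al.(2023)]{Jordan23}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, pages 4570--4597, 2023. arXiv:2302.08300.

\bibitem[Kong and Lewis(2024)]{Kong24}
S.~Kong and A.~S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. \emph{Mathematics of Operations Research}, 2024.

\bibitem[Kornowski(2026a)]{Kornowski26a}
G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

\bibitem[Kornowski(2026b)]{Kornowski26b}
G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

\bibitem[Kornowski and Shamir(2022)]{KS22}
G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23(314), 2022.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
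A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Petridis(2012)]{Petridis12}
G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica}, 32:721--733, 2012.

\bibitem[Rogers(1963)]{Rogers63}
C.~A. Rogers. Covering a sphere with spheres. \emph{Mathematika}, 10:157--164, 1963.

\bibitem[Shanks(1971)]{Shanks71}
D.~Shanks. Class number, a theory of factorization, and genera. In \emph{Proceedings of Symposia in Pure Mathematics}, volume~20, pages 415--440, 1971.

\bibitem[Tian and So(2024)]{Tian24}
L.~Tian and A.~M-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. \emph{Mathematical Programming}, 2024.

\bibitem[Tian et~al.(2022)]{Tian22}
L.~Tian, K.~Zhou, and A.~M-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. In \emph{ICML}, 2022.

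\bibitem[Zhang et~al.(2020)]{Zhang20}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Related Work}\label{sec:related}

The finite-time theory of Goldstein stationarity began with the randomized method of \citet{Zhang20}, which \citet{Davis22} and \citet{Tian22} adapted to standard oracles. \citet{Cutkosky23} obtained the rate $O(\delta^{-1}\epsilon^{-3})$ with stochastic gradients, and \citet{Kornowski26b} proved a lower bound of the same order for zero-respecting algorithms with exact gradients. The stronger goal of getting close to a point with a small Clarke subgradient has exponential complexity even with randomization \citep{KS22}.

For deterministic algorithms, \citet{Tian24} proved a linear lower bound independently of \citet{Jordan23}, and \citet{Ding26b} extended exponential hardness to constrained problems. Efficient deterministic methods exist under additional assumptions. \citet{Jordan23} gave one whose cost is logarithmic in the Lipschitz constant of the gradient, and \citet{Kong24} gave one whose cost depends on a modulus of nonconvexity. The algorithms in the present paper assume only Lipschitz continuity and a bound on the initial suboptimality.

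\end{document}
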